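# On Bayesian convergence rates and information gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the observations be i.i.d. from a density in the Kullback-Leibler support of a fixed prior, and let $0<\gamma<1/2$. We prove that if the log posterior-to-prior density ratio at a posterior draw is $O(n^{1-2\gamma})$ in probability, then the posterior converges at the Hellinger rate $n^{-\gamma}$. No quantitative prior mass condition, entropy condition or test is needed. The converse holds when Rényi divergences of some order above one are locally comparable to the squared Hellinger distance, and it can fail otherwise. The same quantity decides how close to one the power must be for the pseudoposteriors of Xing and Ranneby (2008a) to approximate the posterior, which answers a question of these authors. We give versions for variational posteriors and minimum description length estimators. For a Dirichlet process mixture of normals with uniform base measure and uniform bandwidth prior, and every bounded true density on $[0,1]$, we show that the growth exponent of the expected number of clusters determines the exponent of the Hellinger risk, up to the parametric rate.

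**Keywords:** posterior convergence rate, information gain, pseudoposterior distribution, nonparametric model.

**AMS classification:** 62G07, 62G20, 62F15, 62B10.

## 1 Introduction

Schwartz (1965) showed that the posterior is weakly consistent at every density in the Kullback-Leibler support of the prior. For the Hellinger distance this is false, and much of the later theory asks what has to be added. Sufficient conditions for consistency were found by Barron et al. (1999), Ghosal et al. (1999) and Walker (2004). Exponential consistency was characterized by Barron (1988) and by Xing and Ranneby (2008b). The rate theorems of Ghosal et al. (2000) and Shen and Wasserman (2001) use two hypotheses: a bound on the complexity of the model, and a quantitative lower bound on the prior mass near the true density. Raising the likelihood to a power $\alpha<1$ removes the first; see Walker and Hjort (2001), Zhang (2006), Xing and Ranneby (2008a) and Bhattacharya et al. (2019). The second, through which the smoothness of the unknown density enters, remains in some form in all general rate theorems known to us, including the information bounds of Zhang (2006) and Khribch and Alquier (2024). Recently Bariletto and Walker (2025, 2026) obtained consistency from Kullback-Leibler support and a condition on the posterior itself, namely that it avoid exponentially large likelihood ratios. We show that Kullback-Leibler support and a single condition on the posterior yield rates. The condition does not mention the true density, and for polynomial rates in regular models it is also necessary.

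Let $\mathbb F$ be a set of densities with respect to a $\sigma$-finite measure $\mu$, with a $\sigma$-algebra that makes $(f,x)\mapsto f(x)$ measurable. Let $\Pi$ be a prior on $\mathbb F$ that does not depend on $n$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$, and $P$ and $E$ refer to their law. For $\beta>1$ put

$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu,\quad K(f,g)=\int f\log\frac fg\,d\mu,\quad D_\beta(f,g)=\frac{\log\int f^\beta g^{1-\beta}d\mu}{\beta-1},$$

so that $H^2\le K\le D_\beta$. We use $K$ also for probability measures on $\mathbb F$. As functions of $f$ we abbreviate

$$H=H(f,f_0),\qquad \Delta=\max\{D_\beta(f,f_0),D_\beta(f_0,f)\}.$$

The density $f_0$ is in the Kullback-Leibler support of $\Pi$ if $\Pi(K(f_0,f)<\delta)>0$ for all $\delta>0$. The model is called *regular* at $f_0$ if there are $\beta>1$ and $C,\eta>0$ such that $\Delta\le CH^2$ for $\Pi$-almost every $f$ with $H\le\eta$. This holds when $\log(f/f_0)$ is uniformly bounded. It also holds for every prior on $\ell_2$ in the Gaussian sequence model, where $\Delta=\beta\|w-w_0\|^2/2$ and $H^2=2-2e^{-\|w-w_0\|^2/8}$ for mean vectors $w$ and $w_0$.

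With $R_n(f)=\prod_{i=1}^nf(X_i)/f_0(X_i)$, define

$$W_n=-\log\int R_n\,d\Pi,\qquad \iota_n=\log R_n+W_n.$$

The posterior is $d\Pi_n=e^{\iota_n}d\Pi$. We call $\iota_n$ the *information gain*. Its posterior mean is $K(\Pi_n,\Pi)$, and, unlike $W_n$, it can be computed without knowing $f_0$. Markov's inequality gives

$$P(W_n<-x)\le e^{-x},\qquad \Pi_n(\iota_n<-x)\le e^{-x}.\tag{1}$$

Under Kullback-Leibler support, $W_n$ is finite and $W_n/n\to0$ almost surely, by (1) and Lemma 4 of Barron et al. (1999). For $0<\alpha\le1$, the pseudoposterior of Walker and Hjort and its modification by Xing and Ranneby are

$$dQ_n^\alpha=\frac{R_n^\alpha\,d\Pi}{\int R_n^\alpha\,d\Pi},\qquad d\widetilde Q_n^\alpha=\frac{R_n^\alpha\,d\Pi}{(\int R_n\,d\Pi)^\alpha}=e^{\alpha\iota_n}d\Pi.$$

We write $\mathbb P$ and $\mathbb E$ for the joint law of the data and a draw $f$ from $\Pi_n$. The posterior *converges at rate* $\varepsilon_n$ if $\Pi_n(H>M_n\varepsilon_n)\to0$ in probability for every $M_n\to\infty$, that is, if $H=O_{\mathbb P}(\varepsilon_n)$. Rates for $Q_n^\alpha$ are defined in the same way. Put

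$$d_n=n\varepsilon_n^2,\qquad \bar\varepsilon_n^2=\sum_{j=0}^\infty\varepsilon_{2^jn}^2 .$$

A positive sequence $\varepsilon_n$ is *admissible* if, for large $n$, it is nonincreasing, $d_n\ge\log n$ and $\bar\varepsilon_n<\infty$. It is *polynomial* if $\varepsilon_n=n^{-\gamma}(\log n)^\kappa$ for large $n$, where $0<\gamma<1/2$ and $\kappa\in\mathbb R$. A polynomial sequence is admissible and satisfies $\bar\varepsilon_n=O(\varepsilon_n)$ and $\sum_{2^j\le n}d_{2^j}=O(d_n)$. The letter $C$ denotes constants that do not depend on $n$.

Our main result is that, under Kullback-Leibler support and for polynomial $\varepsilon_n$,

$$\Delta=O_{\mathbb P}(\varepsilon_n^2)\ \Longrightarrow\ \iota_n=O_{\mathbb P}(n\varepsilon_n^2)\ \Longrightarrow\ H^2=O_{\mathbb P}(\varepsilon_n^2).$$

The second implication is the substantial one. It is known from Zhang (2006) that $nH^2$ is essentially at most $\iota_n+W_n$, and prior mass conditions serve to bound $W_n$. We bound $W_n$ by the information gain at larger sample sizes. If the posterior based on $kn$ observations has moved little from the prior, then the densities it has found were already cheap to find with $n$ observations. So $W_n/n$ cannot decrease much between $n$ and $kn$. Since it tends to zero, it must be small already.

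## 2 Posterior convergence rates

We begin with the sufficient condition, which holds in every dominated model.

**Theorem 1.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$ and that $\varepsilon_n$ is admissible. If $\iota_n=O_{\mathbb P}(n\varepsilon_n^2)$, then the posterior converges at rate $\bar\varepsilon_n$. For polynomial $\varepsilon_n$ it therefore converges at rate $\varepsilon_n$.*

A point mass prior at a wrong density shows that a support condition is needed. Section 4.3 shows that $\bar\varepsilon_n$ cannot be replaced by $\varepsilon_n$ in general.

The proof compares infinitely many sample sizes, so it cannot afford to lose a constant factor at each comparison, as Markov's inequality would. We use instead an analogue, for sampling without replacement, of an inequality of Feige (2006). The fourth moment method for such inequalities appears in He et al. (2010).

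**Lemma 1.** *Let $k\ge4$ be even, let $N=kn$, and let $y_1,\dots,y_N\ge0$ have mean $\bar y$. At least a fraction $1/128$ of the $n$-element sets $I\subset\{1,\dots,N\}$ satisfy $\sum_{i\in I}y_i\le(n+1)\bar y$.*

*Proof.* Choose $I$ uniformly at random. Mark the $k/2$ largest values, and let $t$ be the smallest marked value. With probability at least $1-(k/2)n/N=1/2$, no marked value is sampled. Condition on this event. Then $I$ is a simple random sample from $N'=k(n-\frac12)\ge2n$ values in $[0,t]$, with mean $a\le\bar y$ and variance $v$, say. From $N\bar y\ge N'a+kt/2$ we get $(n+1)\bar y\ge na+t/2$. It remains to show that $Z=\sum_{i\in I}y_i-na$ is at most $t/2$ with probability at least $1/64$.

Put $s^2=nv$. Then $EZ=0$ and $EZ^2=s^2(N'-n)/(N'-1)\in[s^2/2,s^2]$. By Theorem 4 of Hoeffding (1963), the mean of a convex function of the sample sum is at most its mean under sampling with replacement. Hence $EZ^4\le3s^4+t^2s^2$.

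The case $s=0$ is trivial. If $0<s\le t$, Cantelli's inequality gives $P(Z\le t/2)\ge1/5$. If $s>t$, then $EZ^4\le16(EZ^2)^2$. Since $E|Z|=2EZ^-$, the Cauchy-Schwarz and Hölder inequalities give

$$P(Z<0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{64}.\qquad\square$$

We state the main step in a form that also covers Section 4.1. Let $\mathcal Q$ be a fixed class of probability measures $Q$ on $\mathbb F$ with $K(Q,\Pi)<\infty$, and put

$$V_n=\inf_{Q\in\mathcal Q}\Big\{K(Q,\Pi)-\int\log R_n\,dQ\Big\},\tag{2}$$

assumed measurable. The Donsker-Varadhan inequality

$$\int h\,dQ\le K(Q,\Pi)+\log\int e^h\,d\Pi\tag{3}$$

shows that $V_n\ge W_n$. Equality holds when $\mathcal Q$ contains all $Q$ with $K(Q,\Pi)<\infty$, as one sees by conditioning $\Pi_n$ on $\{|\iota_n|\le t\}$ and letting $t\to\infty$. For that class the condition

$$\inf_{Q\in\mathcal Q}\int K(f_0,f)\,Q(df)=0\tag{4}$$

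is exactly Kullback-Leibler support. In general, $EV_n\le K(Q,\Pi)+n\int K(f_0,f)\,dQ$ for each $Q\in\mathcal Q$, and $EV_n^-\le1$ by (1). Thus (4) implies $E|V_n|=o(n)$.

**Proposition 1.** *Assume (4) and let $\varepsilon_n$ be admissible. Suppose that there are $\hat Q_n\in\mathcal Q$ and $T_n=O_P(d_n)$, depending on $X_1,\dots,X_n$, such that*

$$K(\hat Q_n,\Pi)\le T_n,\qquad-\int\log R_n\,d\hat Q_n\le V_n+T_n.$$

*Then $V_n=O_P(n\bar\varepsilon_n^2)$.*

*Proof.* Let $p=1/256$ and $k=p^{-3}=2^{24}$. We first bound the low quantile

$$u_n=\min\{u\ge0:P(V_n\le u)\ge p\}.$$

Since $E|V_n|=o(n)$, we have $u_n=o(n)$. Choose $M$ with $P(T_n>Md_n)\le p/4$ for large $n$. Let $n$ be large and $N=kn$. By Markov's inequality and a union bound, the event

$$\mathcal E=\Big\{V_N\le u_N,\quad T_N\le Md_N,\quad\max_{i\le N}\int\frac{f(X_i)}{f_0(X_i)}\,\Pi(df)\le\frac{4N}p\Big\}$$

has probability at least $p/2$. Put

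$$y_i=\int\log\frac{f_0(X_i)}{f(X_i)}\,\hat Q_N(df),\qquad b=Md_N+\log\frac{4N}p.$$

On $\mathcal E$ we have $y_i\ge-b$ by (3), and $\sum_{i\le N}y_i\le u_N+Md_N$ by hypothesis. In particular all $y_i$ are finite.

For an $n$-element set $I\subset\{1,\dots,N\}$, let $V_I$ be the quantity (2) computed from $(X_i)_{i\in I}$. Using $\hat Q_N$ in the infimum gives $V_I\le Md_N+\sum_{i\in I}y_i$ on $\mathcal E$. Apply Lemma 1 to the numbers $y_i+b$. On $\mathcal E$, at least a fraction $2p$ of the sets $I$ then satisfy

$$V_I\le w:=\frac{n+1}N\,u_N+2Md_N+b.$$

The number $w$ is not random. Let $U$ be the fraction of sets $I$ with $V_I\le w$, so that $EU=P(V_n\le w)$. We can write $U$ as the average, over all permutations of the sample, of the mean of $k$ independent indicators belonging to disjoint blocks. Hence $\operatorname{Var}U\le1/(4k)$. If $EU<p$, Chebyshev's inequality would give

$$p/2\le P(U\ge2p)\le\frac1{4kp^2}=p/4,$$

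which is false. Therefore $u_n\le w$. Since $u_N=o(N)$ and $d_N\ge\log N$, we have shown that

$$\frac{u_n}n\le\frac{u_{kn}}{kn}+C\varepsilon_{kn}^2\quad\text{for all large }n.$$

Iterating, and using $u_n=o(n)$ once more, we get $u_n\le Cn\bar\varepsilon_n^2$.

It remains to pass to high quantiles. Fix an integer $l$, let now $N=ln$, and let $V^{(1)},\dots,V^{(l)}$ be computed from $l$ disjoint blocks of size $n$. By (1), with probability at least $p/2$ we have $V_N\le u_N$, $T_N\le Md_N$ and $\min_jV^{(j)}\ge-\log(4l/p)$. On this event, using $\hat Q_N$ in every block gives

$$\sum_{j=1}^lV^{(j)}\le u_N+(l+1)Md_N,$$

and hence $\max_jV^{(j)}\le C_l\,n\bar\varepsilon_n^2$ for a constant $C_l$. The blocks are i.i.d., so $P(V_n\le C_l\,n\bar\varepsilon_n^2)\ge(p/2)^{1/l}$ for large $n$. The right-hand side tends to one as $l\to\infty$. $\square$

*Proof of Theorem 1.* Define

$$J_n=-2\log\widetilde Q_n^{1/2}(\mathbb F)=-2\log\int e^{-\iota_n/2}\,d\Pi_n\ge0.$$

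If $\Pi_n(\iota_n\le t)\ge1/2$, then $J_n\le t+\log4$. The hypothesis therefore gives $J_n=O_P(d_n)$. Put $T_n=J_n+\log4$.

Under $\Pi$, the function $e^{\iota_n/2}$ has mean $e^{-J_n/2}$ and second moment one. By the Paley-Zygmund inequality, the set $S_n=\{\iota_n\ge-T_n\}$ has $\Pi(S_n)\ge e^{-T_n}$. On $S_n$ we have $-\log R_n\le W_n+T_n$. So Proposition 1 applies with $V_n=W_n$ and $\hat Q_n=\Pi(\cdot\mid S_n)$, and shows that

$$J_n=O_P(n\varepsilon_n^2)\quad\text{implies}\quad W_n=O_P(n\bar\varepsilon_n^2).\tag{5}$$

Finally, let $\xi_n=\int R_n^{1/2}e^{nH^2/2}d\Pi$. Since $\int\sqrt{ff_0}\,d\mu\le e^{-H^2/2}$, we have $E\xi_n\le1$. By the definition of $\iota_n$,

$$\int\exp\{\tfrac12(nH^2-\iota_n-W_n)\}\,d\Pi_n=\xi_n.\tag{6}$$

Thus $\mathbb P(nH^2>\iota_n+W_n+2x)\le e^{-x}$, and the theorem follows from (5). $\square$

We turn to the converse.

**Theorem 2.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$ and that $\varepsilon_n$ is polynomial. If $\Delta=O_{\mathbb P}(\varepsilon_n^2)$ for some $\beta>1$, then $\iota_n=O_{\mathbb P}(n\varepsilon_n^2)$.*

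The proof recovers a prior mass condition from the rate. Part (a) of the next lemma repeats, over dyadic scales, the comparison of prior masses that underlies the lower bounds of Castillo (2008). Part (b) is standard.

**Lemma 2.** *Let $f_0$ be in the Kullback-Leibler support of $\Pi$, let $\varepsilon_n$ be polynomial and let $0<\alpha\le1$.*

*(a) If $EQ_n^\alpha(\Delta\le M\varepsilon_n^2)\ge1/2$ for some $M$ and all large $n$, then for some $C$ and all large $n$,*

$$\Pi(\Delta\le C\varepsilon_n^2)\ge e^{-Cd_n}.\tag{7}$$

*(b) If (7) holds, there is a constant $C'$ such that $\int R_n^\alpha\,d\Pi\ge e^{-C'd_n}$ almost surely for large $n$.*

*Proof.* Let $\Pi(B)>0$ and $\Delta\le\delta$ on $B$. By Jensen's inequality,

$$\int R_n^\alpha\,d\Pi\ge\Pi(B)\Big(\int R_n^{1-\beta}\,d\Pi(\cdot\mid B)\Big)^{-\alpha/(\beta-1)}.$$

The integral on the right has mean at most $e^{(\beta-1)n\delta}$. Hence for $x>0$,

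$$P\Big(\int R_n^\alpha\,d\Pi<\Pi(B)e^{-n\delta-x}\Big)\le e^{-(\beta-1)x}.\tag{8}$$

Taking $x=d_n$ and using the Borel-Cantelli lemma proves (b).

For (a), let $B_n=\{\Delta\le M\varepsilon_n^2\}$. For large $n$ these sets decrease and have positive prior mass. Apply (8) at sample size $2n$, with $B=B_n$ and $x=(\log4)/(\beta-1)$. Since $ER_{2n}(f)^\alpha\le1$ for each $f$,

$$\frac12\le EQ_{2n}^\alpha(B_{2n})\le\frac14+\frac{\Pi(B_{2n})}{\Pi(B_n)}\,e^{2Md_n+x}.$$

So $-\log\Pi(B_{2n})\le-\log\Pi(B_n)+Cd_n$. Summation gives (7) along the powers of two, and monotonicity gives it for all large $n$. $\square$

*Proof of Theorem 2.* By Lemma 2 with $\alpha=1$, and by (1), we have $W_n=O_P(d_n)$. Following Xing and Ranneby (2008a), we now use a power of the likelihood ratio greater than one. The variable $\zeta_n=\int R_n^\beta e^{-(\beta-1)n\Delta}d\Pi$ has mean at most one, and

$$\int\exp\{(\beta-1)(\iota_n-n\Delta)-\beta W_n\}\,d\Pi_n=\zeta_n.\tag{9}$$

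Therefore $\mathbb P\{\iota_n>n\Delta+(\beta W_n+x)/(\beta-1)\}\le e^{-x}$. Together with (1), this proves the theorem. $\square$

In regular models we obtain a characterization, both in probability and in the strong sense.

**Theorem 3.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$, that the model is regular at $f_0$ and that $\varepsilon_n$ is polynomial.*

*(a) The posterior converges at rate $\varepsilon_n$ if and only if $\iota_n=O_{\mathbb P}(n\varepsilon_n^2)$.*

*(b) We have $\Pi_n(H>M\varepsilon_n)\to0$ almost surely for some $M$ if and only if $\Pi_n(\iota_n>Mn\varepsilon_n^2)\to0$ almost surely for some $M$.*

*Proof.* Regularity turns $H=O_{\mathbb P}(\varepsilon_n)$ into $\Delta=O_{\mathbb P}(\varepsilon_n^2)$, so (a) follows from Theorems 1 and 2. By (a), either statement in (b) implies $\Delta=O_{\mathbb P}(\varepsilon_n^2)$. Lemma 2 then gives $W_n\le Cd_n$ almost surely for large $n$. Also $\xi_n,\zeta_n\le n^2$ almost surely for large $n$. By (6) and (9), the inequalities

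$$nH^2\le\iota_n+W_n+6\log n,\qquad\iota_n\le n\Delta+\frac{\beta W_n+3\log n}{\beta-1}$$

then hold outside a set of posterior mass at most $2/n$. With regularity, they give the two directions of (b). $\square$

## 3 Pseudoposterior approximation and rates

Xing and Ranneby (2008a, Theorem 4) related consistency of $\Pi_n$ to the behaviour of $\widetilde Q_n^\alpha$ uniformly in $\alpha$. They closed their paper by asking how good an approximation of $\Pi_n$ these measures give for $\alpha$ near one. The answer is governed by the information gain. We write $\|\cdot\|$ for the total variation norm.

**Theorem 4.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$ and that $\varepsilon_n$ is polynomial. Then $\iota_n=O_{\mathbb P}(n\varepsilon_n^2)$ if and only if*

$$\|\widetilde Q_n^{\alpha_n}-\Pi_n\|\to0\ \text{ in probability whenever }\ \alpha_n\in(0,1),\ (1-\alpha_n)\,n\varepsilon_n^2\to0.\tag{10}$$

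*Hence (10) implies that the posterior converges at rate $\varepsilon_n$. If the model is regular at $f_0$, the two are equivalent.*

*Proof.* With $s=1-\alpha$ we have $\|\widetilde Q_n^\alpha-\Pi_n\|=\int|e^{-s\iota_n}-1|\,d\Pi_n$. By (1), the set $\{\iota_n<0\}$ contributes at most $\int_0^\infty se^{sx}e^{-x}dx=s/(1-s)$. The rest equals $\int(1-e^{-s\iota_n^+})\,d\Pi_n$. So (10) says that $s_n\iota_n\to0$ in $\mathbb P$-probability whenever $s_nd_n\to0$, which is tightness of $\iota_n/d_n$. The last assertions follow from Theorems 1 and 3. $\square$

For fixed $\alpha$, the total mass of $\widetilde Q_n^\alpha$ plays the same role for the pseudoposterior $Q_n^\alpha$. In regular models it is an observable form of the prior mass condition.

**Theorem 5.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$, that $\varepsilon_n$ is polynomial and that $0<\alpha<1$. If $-\log\widetilde Q_n^\alpha(\mathbb F)=O_P(n\varepsilon_n^2)$, then $Q_n^\alpha$ converges at rate $\varepsilon_n$. If the model is regular at $f_0$, both statements are equivalent to (7).*

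*Proof.* A nonnegative concave function $h$ on $(0,1)$ satisfies $h(s)\ge\min(s,1-s)\,h(t)$ for all $s,t\in(0,1)$. Applied to $h_n(s)=-\log\widetilde Q_n^s(\mathbb F)$, this gives $J_n=O_P(d_n)$. By (5),

$$-\log\int R_n^\alpha\,d\Pi=\alpha W_n+h_n(\alpha)=O_P(d_n).\tag{11}$$

Applied to $h(s)=-\log\int f^sf_0^{1-s}d\mu$, it gives

$$E\int_{H>M\varepsilon_n}R_n^\alpha\,d\Pi\le\exp\{-\tfrac12\min(\alpha,1-\alpha)M^2d_n\}.$$

The first assertion follows by Markov's inequality. In a regular model the rate implies (7) by Lemma 2(a). Finally, (7) implies $h_n(\alpha)=O_P(d_n)$ by Lemma 2(b), the identity in (11), and (1). $\square$

At the scale $1-\alpha=\lambda/n$ the approximation error can be identified exactly, even when the posterior is inconsistent. Under a moment condition, the next result sharpens the finding of Bariletto and Walker (2025) that inconsistency requires exponentially large likelihood ratios: the exponent is $K(f,f_0)$.

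**Theorem 6.** *Suppose that $f_0$ is in the Kullback-Leibler support of $\Pi$ and that $D_\beta(f,f_0)$ is $\Pi$-essentially bounded for some $\beta>1$. Then for every $\lambda>0$,*

$$\big\|\widetilde Q_n^{1-\lambda/n}(df)-e^{-\lambda K(f,f_0)}\,\Pi_n(df)\big\|\to0\quad\text{almost surely.}$$

*The posterior is strongly Hellinger consistent if and only if $\widetilde Q_n^{1-1/n}(\mathbb F)\to1$ almost surely.*

*Proof.* If $X$ has density $f$, then $Y=\log\{f(X)/f_0(X)\}$ has mean $K(f,f_0)$, and the means of $e^{-Y}$ and $e^{(\beta-1)Y}$ are bounded uniformly in $f$. A change of measure and Chernoff's bound give, for each $\eta>0$, a $c>0$ such that

$$E\int R_n\,1\{|\log R_n-nK(f,f_0)|>n\eta\}\,d\Pi\le2e^{-cn}.$$

Since $W_n/n\to0$, it follows that $\Pi_n(|\iota_n/n-K(f,f_0)|>2\eta)\to0$ almost surely. The density of $\widetilde Q_n^{1-\lambda/n}$ with respect to $\Pi_n$ is $e^{-\lambda\iota_n/n}$. Its second moment is $\widetilde Q_n^{1-2\lambda/n}(\mathbb F)\le1$ for $n>2\lambda$. So the exceptional set is negligible by the Cauchy-Schwarz inequality, and the first assertion follows.

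For the second we need that $K(f,f_0)$ is small exactly when $H$ is. We have $H^2\le K(f,f_0)$. Conversely, the elementary inequality

$$r\log r-r+1\le(2+\log^+r)(\sqrt r-1)^2,\qquad r\ge0,\tag{12}$$

gives $K(f,f_0)\le(2+\log v)H^2+\int_{f>vf_0}f\{2+\log(f/f_0)\}\,d\mu$ for $v>1$. The last integral tends to zero as $v\to\infty$, uniformly in $f$. $\square$

## 4 Applications

We give risk bounds for approximate posteriors, apply them to a mixture model, and end with two examples that delimit the results.

### 4.1 Variational posteriors and minimum description length

Let $\hat Q_n$ be a measurable minimizer in (2), that is, the variational approximation of $\Pi_n$ in the class $\mathcal Q$. Its divergence $K(\hat Q_n,\Pi)$ is one of the two terms of the objective that is minimized. The general rate theorem of Zhang and Gao (2020) uses tests and a quantitative prior mass condition. Neither is needed below.

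**Theorem 7.** *Assume (4), and put $I_n=EK(\hat Q_n,\Pi)$ and $\rho_n=E\int\Delta\,d\hat Q_n$. For every $n$,*

$$E\int H^2\,d\hat Q_n\le\sum_{j=0}^\infty\frac{I_{2^jn}}{2^jn},\tag{13}$$

$$I_n\le n\rho_n+\frac\beta{\beta-1}\Big(EV_1+\sum_{m=1}^{n-1}\rho_m\Big).\tag{14}$$

*If $\varepsilon_n$ is admissible and $K(\hat Q_n,\Pi)=O_P(n\varepsilon_n^2)$, then $\int H^2d\hat Q_n=O_P(\bar\varepsilon_n^2)$.*

*Proof.* We have $\int\log R_n\,d\hat Q_n=K(\hat Q_n,\Pi)-V_n$. So (3) with $h=(\log R_n+nH^2)/2$ gives

$$n\int H^2\,d\hat Q_n\le K(\hat Q_n,\Pi)+V_n+2\log\xi_n.\tag{15}$$

The last assertion follows from Proposition 1 with $T_n=K(\hat Q_n,\Pi)$.

Using $\hat Q_{2n}$ on each half of a sample of size $2n$ gives $2EV_n\le EV_{2n}+I_{2n}$. Since $EV_n=o(n)$, iteration yields $EV_n/n\le\sum_{j\ge1}I_{2^jn}/(2^jn)$. (Dębowski (2011) uses a similar dyadic summation for code lengths.) With (15) and $E\log\xi_n\le0$, this proves (13).

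For (14) we may assume that the right-hand side is finite. Inequality (3) with $h=\beta\log R_n-(\beta-1)n\Delta$ gives

$$K(\hat Q_n,\Pi)\le n\int\Delta\,d\hat Q_n+\frac{\beta V_n+\log\zeta_n}{\beta-1}.$$

Using $\hat Q_m$ at sample size $m+1$ gives $EV_{m+1}\le EV_m+\rho_m$. Taking expectations completes the proof. $\square$

If $\Delta\le CH^2$ for $\Pi$-almost every $f$ and $\varepsilon_n$ is polynomial, the risk is thus $O(\varepsilon_n^2)$ if and only if $I_n=O(n\varepsilon_n^2)$. Inequality (13) holds for the posterior itself under Kullback-Leibler support, since $\Pi_n$ is the unrestricted minimizer whenever $K(\Pi_n,\Pi)<\infty$.

If $\Pi$ is discrete and $\mathcal Q$ consists of the point masses at its atoms, then $\hat Q_n$ is the point mass at the two-part minimum description length estimator $\hat f_n$. Here $K(\hat Q_n,\Pi)$ is the code length $-\log\Pi(\{\hat f_n\})$. Under Kullback-Leibler support, (13) bounds the risk by the code lengths of the selected densities alone. They take the place of the index of resolvability of Barron and Cover (1991), and the penalty is not inflated.

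### 4.2 The number of clusters in a Dirichlet mixture

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\Pi$ be the law of

$$f_{G,\sigma}(x)=\int\phi_\sigma(x-z)\,G(dz).$$

Here $G$ is a Dirichlet process whose base measure is $a>0$ times Lebesgue measure on $[0,1]$, and $\sigma$ is independent of $G$ and uniform on $(0,1)$. In the usual latent representation, $z_1,\dots,z_n$ are drawn from $G$ and $X_i$ from $N(z_i,\sigma^2)$. The number of clusters $\nu_n$ is the number of distinct $z_i$. We extend $\mathbb P$ to posterior draws of all these variables and put $r_n=\mathbb EH^2$. No smoothness is assumed in the next theorem.

**Theorem 8.** *Let $f_0$ be a bounded density vanishing outside $[0,1]$, and let $0<\theta<1$. If $\mathbb E\nu_n=O(n^\theta)$, then $r_n=O(n^{\theta-1}\log n)$. If $r_n=O(n^{\theta-1})$, then $\mathbb E\nu_n=O(n^\theta)$. In particular,*

$$\limsup_{n\to\infty}\frac{\log\mathbb E\nu_n}{\log n}=\limsup_{n\to\infty}\frac{\log(1+nr_n)}{\log n}.$$

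*Proof.* We first check Kullback-Leibler support. For $x\in[0,1]$ and $\sigma\le1$,

$$\tfrac13\le\int_0^1\phi_\sigma(x-z)\,dz\le1.\tag{16}$$

Let $0<t<1$ and let $G_0$ have density $g=(1-t)f_0+t$ on $[0,1]$. By (16) and dominated convergence, $K(f_0,f_{G_0,\sigma})\to K(f_0,g)\le-\log(1-t)$ as $\sigma\to0$. The map $(G,\sigma)\mapsto K(f_0,f_{G,\sigma})$ is continuous for the weak topology, and the prior has full support. So $f_0$ is in the Kullback-Leibler support.

Next we bound the information gain for fixed data in $[0,1]^n$, $n\ge2$. Put $\tau=\sigma^{-2}$ and $\ell=\lfloor n\tau\rfloor$, and divide $[0,1]$ into $\ell$ equal cells. Let the discrete variable $T$ record $\ell$ and the cell of each $z_i$. The derivatives of $\log\phi_\sigma(x-z)$ in $\tau$ and $z$ are bounded by $1/2$ and $\tau$, respectively. Hence, given $T$, the sum $\sum_i\log\phi_\sigma(X_i-z_i)$ varies by at most $3$. The posterior law of $(G,\sigma)$ given $T$ therefore has density at most $e^3$ with respect to its prior law given $T$.

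Let $A_1,\dots,A_m$ be the occupied cells and $n_1,\dots,n_m$ their counts, so that $m\le\nu_n$. The prior law of $(G,\sigma)$ given $T$ has density

$$\frac{1\{\lfloor n\tau\rfloor=\ell\}}{\Pi(\lfloor n\tau\rfloor=\ell)}\cdot\frac{\prod_jG(A_j)^{n_j}}{\int\prod_jG(A_j)^{n_j}\,d\Pi}$$

with respect to the prior. The first factor is at most $2(\ell+1)^{3/2}$. In the second factor, the numerator is at most $(\prod_jn_j!)/n!$, because a multinomial probability is at most one. Write $a^{(n)}=a(a+1)\cdots(a+n-1)$. By the formula for Dirichlet moments, the denominator is at least $(a/\ell)^m\prod_j(n_j-1)!/a^{(n)}$. So the second factor is at most $(en)^a(n\ell/a)^m$. Averaging over $T$ and using convexity of $K$, we obtain

$$K(\Pi_n,\Pi)\le C\,E_n\{\nu_n\log(n\tau)\},\tag{17}$$

where $E_n$ denotes posterior expectation.

To remove $\tau$, let $\delta$ be the smallest distance between two observations. The marginal density of the data is at least $e^{-Cn}$, as one sees from $\sigma\ge1/2$. The event $\{\nu_n=n\}$ has prior probability at most $a^{n-1}/(n-1)!$, independently of $\sigma$. Given this event and $\sigma$, the density of the data is at most one, by (16). On the event $\{\nu_n<n,\ \tau>(n/\delta)^4\}$, two observations share a location, so

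$$\prod_i\phi_\sigma(X_i-z_i)\le\tau^{n/2}e^{-\tau\delta^2/4}\le\tau^{n/2}e^{-n^2\sqrt\tau/4}.$$

Since $\nu_n\le n$ and $\log\tau$ has finite prior mean, both events contribute $o(1)$ to (17), uniformly in the data. Hence $K(\Pi_n,\Pi)\le C\log(n/\delta)\,E_n\nu_n$ for large $n$. As $P(\delta<t)\le n^2\|f_0\|_\infty t$, we have $E\log^+(n^{-4}/\delta)\le\|f_0\|_\infty n^{-2}$. It follows that

$$EK(\Pi_n,\Pi)\le C(\log n)\,\mathbb E\nu_n,$$

and (13) gives the first assertion.

For the second, let $\hat f_m=\int f\,d\Pi_m$ be the predictive density. The Pólya urn scheme and (16) give $\hat f_m\ge a/\{3(a+m)\}$ on $[0,1]$. By the chain rule, (12) and convexity of $H^2$,

$$EW_n=\sum_{m=0}^{n-1}EK(f_0,\hat f_m)\le C(\log n)\sum_{m=0}^{n-1}r_m=O(n^\theta\log n).$$

Now $EW_n$ is also the Kullback-Leibler divergence of $\mathbb P$ from the joint law of all variables under the Bayesian model. Under the latter, $\nu_n$ is a sum of independent indicators with means $a/(a+i)$, $0\le i<n$. The Donsker-Varadhan inequality gives

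$$\lambda\,\mathbb E\nu_n\le EW_n+Ce^\lambda\log n,\qquad\lambda>0.$$

Taking $\lambda=(\theta/2)\log n$ yields $\mathbb E\nu_n=O(n^\theta)$. Both upper limits in the theorem lie in $[0,1]$, so the two implications show that they are equal. $\square$

### 4.3 Two parametric families

The first example shows that the tail sum in Theorem 1 is needed. Let the model be $N(\vartheta,1)$ with true value $0$, and give the point $\vartheta=j^{-1/2}$ prior mass $\pi_j\propto\exp(-2^j/j^2)$ for $j\ge1$. Up to normalization and a uniform error $O_P(\sqrt n)$, the log posterior mass of $j$ is $-2^j/j^2-n/(2j)$. For some $c>0$ and large $n$, the increments of this expression in $j$ are at least $cn/\log^2n$ when $j\le\log_2n-3$, and at most $-cn/\log^2n$ when $j\ge\log_2n+1$. So the posterior concentrates on $|j-\log_2n|\le4$. There $\iota_n\le-\log\pi_j=O(n/\log^2n)$, and Theorem 1 applies with $\varepsilon_n=1/\log n$. The actual order of $H^2$ is $1/\log n$, which is the order of $\bar\varepsilon_n^2$.

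The second example shows that Theorem 3 fails without regularity. Let the model be uniform on $[0,\vartheta]$ with true value $1$. Let the prior density be proportional to $\exp\{-(1-\vartheta)^{-1/3}\}$ on $(1/2,1)$ and to $\exp\{-(\vartheta-1)^{-1}\}$ on $(1,2)$. Kullback-Leibler support holds. The interval $S_n=[\max_iX_i,1]$ has length of exact order $1/n$ in probability, so $-\log\Pi(S_n)$ has exact order $n^{1/3}$. We have $R_n\ge1$ on $S_n$ and $R_n=0$ to its left, while $\int_{\vartheta>1}R_n\,d\Pi\le Ce^{-\sqrt{2n}}$. Hence $\Pi_n(S_n)\to1$ in probability, and $H=O_{\mathbb P}(n^{-1/2})$. But $\Pi_n(S_n\cap\{\iota_n<t\})\le e^t\Pi(S_n)$, so $\iota_n$ is at least of order $n^{1/3}$. The equivalence therefore fails for $\varepsilon_n=n^{-2/5}$.

## 5 Discussion

The information gain is usually viewed as a measure of estimation error, to which an approximation error has to be added. Under Kullback-Leibler support, a bound $O_{\mathbb P}(n^\theta)$ on it, with $0<\theta<1$, controls both. In regular models it characterizes polynomial rates of the posterior, while the total mass of $\widetilde Q_n^\alpha$ characterizes those of the pseudoposterior.

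The criterion has two limitations. It concerns all large sample sizes, so a small information gain at one value of $n$ does not certify a small error at that $n$. It also does not resolve the parametric rate: in smooth finite-dimensional models $\iota_n$ has order $\log n$, and Theorem 1 loses a factor $\sqrt{\log n}$.

The proof of Proposition 1 uses exchangeability of the sample, whereas the dyadic step behind (13) only compares its two halves. It would be interesting to know whether Theorem 1 extends to stationary dependent observations.
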